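# The Neyman-Pearson problem for monotone regions: an approximation scheme for three features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the task of choosing a monotone acceptance region that contains as many positives of a labeled sample as possible and at most a prescribed amount of negatives. Grosman's trainable monotone combiner solves this task for the budgets at which one of its layers ends. We treat arbitrary budgets and arbitrary positive weights. For at most three features we give a deterministic polynomial time approximation scheme. It never exceeds the budget, and it approximates both the detected and the missed positives within any fixed relative error. The main step is a bound, sharp in order, on the distance between the ROC polygon of the combiner and the performance of actual regions. With four features no constant factor is attainable in polynomial time, unless the Exponential Time Hypothesis fails. The method also yields approximation schemes for the partially ordered knapsack problem on orders given by three linear extensions and, in expected polynomial time, for the maximum exposure problem with pseudo-disks.

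## 1 Introduction

In many classification tasks the two kinds of error play different roles. A lender can afford a certain amount of defaults, and a screening program a certain number of false alarms. The goal is then to detect as many *positives* as possible within a fixed budget of *negatives*. This is the Neyman-Pearson form of classification [1]. If the features are scores, for example outputs of base classifiers, one also expects the decision to be monotone: raising a feature should never turn an acceptance into a rejection.

Grosman [2] combines the two requirements in his Optimization problem 4.10. His *trainable monotone combiner* cuts the sample into layers with decreasing ratios of positives to negatives. His discrete Neyman-Pearson lemma states that the union of the first layers is optimal for the budget that it uses itself. These budgets are determined by the data. For a budget that falls inside a layer, he observes that the optimal region need not lie between the two neighbouring unions, and the problem remains unsolved.

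Randomizing within the layer does not solve it. A single coin for the whole layer may break the budget, while independent coins may accept a weaker applicant and reject a stronger one. So we ask:

*If the user prescribes the budget, can an almost optimal monotone region still be trained in polynomial time?*

For two features the answer is yes, by a result of Kolliopoulos and Steiner on the knapsack problem [3]. For three features we know of no earlier guarantee, even within a constant factor. We show the following.

(A) **Approximation.** Suppose there are at most three features, and fix $\varepsilon>0$. For every budget, we find in polynomial time a monotone region that respects the budget exactly. It detects at least $1-\varepsilon$ times as many positives as the optimal region, and misses at most $1+\varepsilon$ times as many. If a loss of an $\varepsilon$-fraction of all positives is acceptable, the degree of the polynomial does not depend on $\varepsilon$.

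(B) **Interpolation.** Suppose again there are at most three features, and that each positive of a layer lies below at most $\Delta$ negatives of this layer. Consider any fraction of the layer, and let $a$ be its proportional share of the negatives. A monotone region collects the same fraction of the layer's positives using $a+O(\sqrt{\Delta a}+\Delta)$ of its negatives. The square root is necessary.

(C) **Limit.** With four features (B) is false, and so is (A) under the Exponential Time Hypothesis. This part is an adaptation of known results [4, 5].

We do not settle whether the unweighted problem with three features can be solved exactly in polynomial time.

Section 2 recalls the layers and shows why they do not suffice. Section 3 proves that a sample with three features can be split at little cost, and Section 4 derives (B). The approximation scheme is built in Sections 5 and 6. Section 7 treats four features. Related problems are discussed in Section 8, and open ones in Section 9.

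## 2 From layers to an arbitrary budget

Let $S=P\cup N$ be a sample of $q$ points in $\mathbb R^k$, with positives $P$ and negatives $N$. Several points may share a feature vector. Each point has a positive rational weight, and $w(\cdot)$ denotes total weight. Unit weights give the setting of [2]. Running times are measured in the bit size of the input.

Vectors are compared coordinatewise. A subsample $V$ is *monotone* if $x\in V$, $y\in S$ and $x\le y$ imply $y\in V$.

**Optimization problem 2.1.** Given $\alpha\ge0$, find a monotone $V\subset S$ that maximizes $w(V\cap P)$ subject to $w(V\cap N)\le\alpha$.

We denote the optimal value by $\mathrm{OPT}(\alpha)$. It is convenient to describe a region by its positives. For $T\subset P$ put

$$N(T)=\{y\in N:\ x\le y\text{ for some }x\in T\},\qquad c(T)=w(N(T)).$$

We call $c(T)$ the *cost* of $T$, and $c(\{x\})$ the *load* of the positive $x$. Clearly $c(T\cup T')\le c(T)+c(T')$.

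The sample points lying above some point of $T$ form a monotone subsample. It contains $T$, and its negatives are exactly $N(T)$. Conversely, a monotone $V$ contains $N(V\cap P)$. Hence Problem 2.1 asks to maximize $w(T)$ subject to $c(T)\le\alpha$.

In this notation the layers of [2, Algorithm 1] are obtained as follows. Let $T_0$ consist of the positives of load zero. As long as $T_{i-1}\ne P$, choose $T_i\supsetneq T_{i-1}$ maximizing

$$\rho_i=\frac{w(T_i)-w(T_{i-1})}{c(T_i)-c(T_{i-1})}.$$

The denominator is positive, because a positive that can be added for free would have been taken in the previous step. The $i$-th *layer* consists of the positives $T_i\setminus T_{i-1}$ and the negatives $N(T_i)\setminus N(T_{i-1})$. In scheduling this construction is known as the Sidney decomposition [6]. It can be computed in polynomial time by parametric maximum flows [7].

Put $\alpha_i=c(T_i)$. The *ROC polygon* $H:[0,\infty)\to[0,\infty)$ interpolates linearly between the points $(\alpha_i,w(T_i))$ and is constant after the last of them.

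**Lemma 2.2.** *The function $H$ is nondecreasing and concave, and $w(T)\le H(c(T))$ for every $T\subset P$.*

*Proof.* The set $T_{i+1}$ was a candidate in step $i$, so $\rho_i\ge\rho_{i+1}>0$. This proves the first assertion.

Let $a_i$ be the weight of the negatives of layer $i$ that belong to $N(T)$. Comparing $T_i$ with $T_{i-1}\cup(T\cap T_i)$ gives $w(T\cap(T_i\setminus T_{i-1}))\le\rho_ia_i$. Therefore $w(T)\le w(T_0)+\sum_i\rho_ia_i$. Here $0\le a_i\le\alpha_i-\alpha_{i-1}$ and $\sum_ia_i=c(T)$. Under these constraints the bound is largest when the layers are filled in order, and then it equals $H(c(T))$. □

In particular $\mathrm{OPT}(\alpha_i)=w(T_i)$, which is Lemma 4.11 of [2]. Between these budgets the layers can be very misleading.

**Example 2.3.** Take three incomparable feature vectors $A,B,C$ and an integer $m\ge3$. Place $2$ positives and $1$ negative at $A$, $3m$ positives and $2m$ negatives at $B$, and $m$ points of each class at $C$. The layers are $A,B,C$, in this order. For $\alpha=m$ the optimal region is $C$, with $m$ positives. A feasible region within the first two layers has at most $2$ positives.

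The trouble in this example comes from loads that are large compared with the budget. The next two sections show that, with three features, small loads cause little trouble. Sections 5 and 6 then remove the large loads.

## 3 Splitting a sample with three features

In Sections 3–6 we assume $k=3$. Smaller $k$ is covered by adding constant features. We use three published results.

The *incidence order* of a graph is the order on its vertices and edges in which each edge lies above its two endpoints. Its *dimension* is the least $d$ for which it embeds in $\mathbb R^d$ with the coordinatewise order.

**Theorem 3.1** (Schnyder [8]). *A graph is planar if and only if its incidence order has dimension at most three.*

**Theorem 3.2** (Lipton and Tarjan [9]). *Let a planar graph have $n$ vertices with nonnegative weights. Its vertices can be partitioned in polynomial time into $A,X,B$ such that no edge joins $A$ to $B$, $|X|\le\sqrt{8n}$, and each of $A,B$ carries at most $2/3$ of the total weight.*

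Call a point set *generic* if no two of its points agree in any coordinate.

**Theorem 3.3** (Shallow cuttings, see [10]). *Given a generic set $Y$ of $m$ points in $\mathbb R^3$ and an integer $\ell\ge1$, one can compute in deterministic polynomial time a set $Z$ of $O(1+m/\ell)$ points with two properties:*

- *Each point of $Z$ lies below $O(\ell)$ points of $Y$.*
- *Each point of $\mathbb R^3$ that lies below at most $\ell$ points of $Y$ lies above some point of $Z$.*

We first record a standard consequence of Theorem 3.1. The coordinatewise maximum of $z$ and $z'$ is denoted by $z\vee z'$.

**Lemma 3.4.** *Let $Z\subset\mathbb R^3$ be a finite generic set of pairwise incomparable points. Join $z,z'\in Z$ if no third point of $Z$ lies below $z\vee z'$. The resulting graph is planar. For every $y\in\mathbb R^3$, the set $\{z\in Z:z\le y\}$ is empty or induces a connected subgraph.*

*Proof.* Represent the edge $zz'$ by the point $z\vee z'$. A vertex lies below an edge exactly when it is an endpoint of that edge. It follows that distinct edges are incomparable. No edge lies below a vertex, since the vertices are incomparable. Thus the incidence order embeds in $\mathbb R^3$, and the graph is planar.

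For the second assertion it suffices to join any two points $z,z'$ by a path lying below $z\vee z'$. We use induction on the number of points of $Z$ below $z\vee z'$. If $z,z'$ are not adjacent, there is a third point $u\le z\vee z'$. Choose a coordinate $j$ with $z'_j>z_j$. Then $u_j<z'_j$ by genericity, so $z'\not\le z\vee u$. In the same way $z\not\le u\vee z'$. The induction hypothesis therefore applies to the pairs $z,u$ and $u,z'$, and we concatenate the two paths. □

If a set of positives is cut into two parts, some negatives are counted in the cost of both. The next lemma makes this overlap small.

**Lemma 3.5** (Splitting). *There is an absolute constant $\kappa\ge1$ with the following property. Let $T\subset P$ have cost $C$, and let all loads in $T$ be at most $\Delta$. Then one can find in polynomial time a partition $T=T'\cup T''$ with*

$$c(T')+c(T'')\le C+\kappa\sqrt{\Delta C},\tag{1}$$

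$$\max\{c(T'),c(T'')\}\le\tfrac23C+\kappa\sqrt{\Delta C}.\tag{2}$$

*Proof.* We may assume that $C>0$ and that $\Delta$ is the largest load in $T$. Then $0<\Delta\le C$, and every $y\in N(T)$ has $w(y)\le\Delta$.

Step 1. Put $n=|N(T)|$ and $u=\Delta/n$. Replace each $y\in N(T)$ by $\lceil w(y)/u\rceil\le n$ copies. The number $m$ of copies satisfies

$$um\le C+\Delta\le2C.\tag{3}$$

Each $x\in T$ lies below at most $2n$ copies. The cost of a subset of $T$ is at most $u$ times the number of copies lying above some point of that subset. Move the copies slightly upwards, so that they become generic and each stays above exactly the same positives.

Step 2. Apply Theorem 3.3 to the copies with $\ell=2n$. By (3) we obtain $|Z|=O(C/\Delta)$. Move the points of $Z$ slightly downwards, so that they become generic and each stays below exactly the same copies. Keep only the minimal points of $Z$. Every $x\in T$ still lies above some point $z(x)\in Z$, and hence every copy lies above some point of $Z$.

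Step 3. Assign each copy to one point of $Z$ below it, and weight the points of $Z$ by the number of assigned copies. Apply Theorem 3.2 to the graph of Lemma 3.4, obtaining $Z=A\cup X\cup B$. Put

$$T'=\{x\in T:z(x)\in A\cup X\},\qquad T''=T\setminus T'.$$

Call a copy *shared* if it lies above a point of $X$. The number $s$ of shared copies is $O(n|X|)$, so $us=O(\sqrt{\Delta C})$.

For a copy that is not shared, the points of $Z$ below it form a connected set avoiding $X$. They are therefore all in $A$ or all in $B$. Let $m_A$ and $m_B$ be the numbers of copies assigned to $A$ and to $B$. We conclude that

$$c(T')\le u(m_A+s),\qquad c(T'')\le u(m_B+s).$$

Now $m_A+m_B\le m$ and $m_A,m_B\le2m/3$. Together with (3) and $\Delta\le\sqrt{\Delta C}$, this gives (1) and (2). □

*Remark 3.6.* Planar separators have been applied to shallow cuttings before, for instance in the construction of higher-order Voronoi diagrams [11]. Here the combination serves to round a fractional acceptance region.

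## 4 A Neyman-Pearson lemma between the layers

From now on $K=144\kappa^2$. We want to extract a prescribed fraction $\theta$ of the weight of a set of positives, at about the same fraction of its cost. Algorithm 1 splits the set, prefers the part with the better ratio, and continues in the one part that is still needed only fractionally.

**Algorithm 1:** Extracting a fraction of the positives

**Input:** A set $T\subset P$ with loads at most $\Delta$, and $\theta\in[0,1]$.

**Output:** A subset $R\subset T$.

1. Put $R:=\emptyset$ and $U:=T$.
2. While $c(U)>K\Delta$:
   - Split $U=U'\cup U''$ by Lemma 3.5. Name the parts so that $w(U')c(U'')\ge w(U'')c(U')$.
   - If $w(U')\ge\theta w(U)$, put $\theta:=\theta w(U)/w(U')$ and $U:=U'$.
   - Otherwise put $R:=R\cup U'$, $\theta:=(\theta w(U)-w(U'))/w(U'')$ and $U:=U''$.
3. Put $R:=R\cup U$ and return $R$.

**Lemma 4.1.** *Algorithm 1 runs in polynomial time. For the input value of $\theta$ and $a=\theta c(T)$, its output satisfies*

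$$w(R)\ge\theta w(T),\qquad c(R)\le a+K\big(\sqrt{\Delta a}+\Delta\big).$$

*Proof.* Inside the loop we have $\kappa\sqrt{\Delta/c(U)}<1/12$. By (2), both parts cost at most $\frac34c(U)$. In particular both are nonempty, so the divisions are legitimate and there are at most $|T|$ iterations. Each iteration preserves $w(R)+\theta w(U)$ and keeps $\theta$ in $[0,1]$. This proves the bound on $w(R)$.

Number the iterations $j=0,\dots,t-1$. Let $C_j$ and $\theta_j$ be the values of $c(U)$ and $\theta$ after $j$ iterations, and put $a_j=\theta_jC_j$. Let $b_j$ be the cost of the set added to $R$ in iteration $j$, or zero if none is added. We claim that

$$b_j+a_{j+1}\le\theta_j\big(c(U')+c(U'')\big).\tag{4}$$

By the naming of the parts,

$$\frac{c(U')}{w(U')}\le\frac{c(U')+c(U'')}{w(U)}\le\frac{c(U'')}{w(U'')}.$$

In the first case of the algorithm, (4) follows from the left inequality. In the second case $(1-\theta_{j+1})w(U'')=(1-\theta_j)w(U)$. The right inequality then gives $(1-\theta_{j+1})c(U'')\ge(1-\theta_j)(c(U')+c(U''))$, which is again (4).

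Combining (4) with (1) yields

$$b_j+a_{j+1}\le a_j(1+e_j),\qquad e_j=\kappa\sqrt{\Delta/C_j}.\tag{5}$$

We have $C_{j+1}\le\frac34C_j$, and a geometric series with ratio $\sqrt3/2$ is less than $8$ times its largest term. Hence $\sum_{j<t}e_j\le8/12<\ln2$, and (5) implies $a_j\le2a$ for all $j$. Also $a_j\le C_j$. Consequently

$$a_je_j\le\begin{cases}2a\kappa\sqrt{\Delta/C_j}&\text{if }C_j\ge2a,\\[2pt] \kappa\sqrt{\Delta C_j}&\text{if }C_j<2a.\end{cases}$$

In each of the two ranges the bounds are dominated by such a geometric series, with largest term at most $\kappa\sqrt{2\Delta a}$. Thus $\sum_{j<t}a_je_j\le23\kappa\sqrt{\Delta a}$. Summing (5) and adding the cost of the final set $U$, we obtain

$$c(R)\le\sum_{j<t}b_j+C_t\le a+23\kappa\sqrt{\Delta a}+K\Delta.\qquad\square$$

We can now extend the discrete Neyman-Pearson lemma of [2] to the interior of a layer.

**Theorem 4.2** (Interpolation). *Let $k\le3$ and $\alpha_{i-1}\le\alpha\le\alpha_i$. Suppose that above each positive of layer $i$, the negatives of this layer have total weight at most $\Delta$. Then one can find in polynomial time a set $T$ with $T_{i-1}\subset T\subset T_i$ and*

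$$w(T)\ge H(\alpha)\ge\mathrm{OPT}(\alpha),\qquad c(T)\le\alpha+K\Big(\sqrt{\Delta(\alpha-\alpha_{i-1})}+\Delta\Big).$$

*Proof.* Regard layer $i$ as a sample of its own. Its positives have cost $\alpha_i-\alpha_{i-1}$ and loads at most $\Delta$. Apply Lemma 4.1 with $\theta=(\alpha-\alpha_{i-1})/(\alpha_i-\alpha_{i-1})$, and add $T_{i-1}$ to the output. The inequality $H(\alpha)\ge\mathrm{OPT}(\alpha)$ follows from Lemma 2.2. □

**Example 4.3.** The square root cannot be improved. Take the $m\times m$ grid graph with $m\ge2$. Let its edges be the positives and its vertices the negatives, with unit weights. By Theorem 3.1 and a reflection, they can be placed in $\mathbb R^3$ so that each edge lies below exactly its two endpoints. All loads equal $2$. There are $2m(m-1)$ edges, so concavity gives $H(m)\ge2(m-1)$.

A set of $v$ vertices that meets $r$ rows and $s$ columns spans at most $2v-r-s\le2v-2\sqrt v$ edges. Every region with at least $H(m)$ positives therefore contains at least $m-1+\sqrt{m-1}$ negatives.

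## 5 Polynomial time approximation Part I

Theorem 4.2 is useful when the loads are small. To make them small, we pay for some negatives in advance and train the combiner on what remains. Enumerating a bounded part of the optimal solution is a classical device for the knapsack problem [12].

Let $F\subset N$ and $\Delta\ge0$. The *residual load* of a positive $x$ is $w(N(\{x\})\setminus F)$. Delete from the sample the negatives of $F$ and all positives with residual load above $\Delta$. We denote the ROC polygon of the remaining sample by $H_{F,\Delta}$.

**Lemma 5.1** (Completion). *Given $F$, $\Delta$ and $a\ge0$, one can find in polynomial time a set $T\subset P$ with*

$$w(T)\ge H_{F,\Delta}(a),\qquad c(T)\le w(F)+a+K\big(\sqrt{\Delta a}+\Delta\big).$$

*Proof.* If $a$ is at or beyond the last vertex of the polygon, take all remaining positives. Otherwise apply Theorem 4.2 to the remaining sample. Restoring the negatives of $F$ adds at most $w(F)$ to the cost. □

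One completion consists of one training of the combiner and at most one run of Algorithm 1. Fix $\varepsilon\in(0,\frac12]$ and put $\eta=(\varepsilon/(4K))^2$. Then

$$K\big(\sqrt{\Delta a}+\Delta\big)\le\tfrac12\varepsilon b\qquad\text{whenever }\Delta\le\eta b\text{ and }a\le b.\tag{6}$$

One difficulty remains. The budget must be kept exactly, so the residual loads have to be small compared with the *remaining* budget, which may be tiny. We therefore choose the prepaid negatives according to the weight of the positives below them. The tool is the net theorem.

**Theorem 5.2** (Haussler and Welzl [13]). *Consider a family of subsets of a finite weighted set, of VC dimension at most $4$, and let $0<\delta\le\frac12$. There is a set of at most $h(\delta)=O(\delta^{-1}\log\delta^{-1})$ elements that meets every member of the family carrying more than a $\delta$-fraction of the total weight.*

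It applies to the sets $\{x:x\le y\}$ in $\mathbb R^3$. Indeed, among four points, some three attain the maxima of all coordinates. A set of this form that contains those three also contains the fourth.

**Algorithm 2:** An almost optimal region for a prescribed budget

**Input:** A sample with three features, a budget $\alpha$, and $\varepsilon$.

**Output:** A set $T\subset P$.

1. Put $\delta:=\varepsilon\eta/2$.
2. For each $R\subset P$ with $|R|\le h(\delta)$ and $c(R)\le\alpha$, put $b:=\alpha-c(R)$ and run the completion with
$$F=N(R),\qquad\Delta=\eta b,\qquad a=(1-\varepsilon/2)b.$$
3. Return the heaviest of the resulting sets.

**Theorem 5.3.** *For $k\le3$, the output of Algorithm 2 satisfies $c(T)\le\alpha$ and $w(T)\ge(1-\varepsilon)\mathrm{OPT}(\alpha)$.*

*Proof.* By Lemma 5.1 and (6), every set produced in Step 2 costs at most $c(R)+(1-\varepsilon/2)b+\varepsilon b/2=\alpha$.

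Let $T^*$ be optimal. We may assume that it is nonempty. Apply Theorem 5.2 to $T^*$ and the subsets $\{x\in T^*:x\le y\}$, $y\in N$. The resulting set $R\subset T^*$ is examined in Step 2. Every negative outside $F=N(R)$ lies above at most a $\delta$-fraction of the weight of $T^*$. Moreover $F\subset N(T^*)$, so $w(N(T^*)\setminus F)\le b$. Exchanging the order of summation, we get

$$\sum_{x\in T^*}w(x)\,w\big(N(\{x\})\setminus F\big)=\sum_{y\in N(T^*)\setminus F}w(y)\,w\big(\{x\in T^*:x\le y\}\big)\le\delta\,b\,w(T^*).$$

If $b>0$, the points of $T^*$ with residual load above $\eta b$ therefore weigh at most $(\delta/\eta)w(T^*)=\frac\varepsilon2w(T^*)$. If $b=0$, there are no such points.

The other points of $T^*$ belong to the remaining sample, where together they cost at most $b$. By Lemma 2.2, $H_{F,\Delta}(b)\ge(1-\varepsilon/2)w(T^*)$. Since $H_{F,\Delta}$ is concave and nonnegative,

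$$H_{F,\Delta}(a)\ge(1-\varepsilon/2)H_{F,\Delta}(b)\ge(1-\varepsilon)w(T^*).$$

The completion reaches at least this weight. □

## 6 Polynomial time approximation Part II

If the optimal region detects almost all positives, Theorem 5.3 says little about the few that are missed. To control them we solve a companion problem and then exchange the two classes.

**Optimization problem 6.1.** Given $0<\beta\le w(P)$, find $T\subset P$ that minimizes $c(T)$ subject to $w(T)\ge\beta$.

**Lemma 6.2.** *Let $k\le3$ and let $\gamma$ be the optimal value of Problem 6.1. A set $T$ with $w(T)\ge\beta$ can be found*

1. *with $c(T)\le(1+\varepsilon)\gamma$, using $q^{O(\varepsilon^{-2})}$ completions;*
2. *with $c(T)\le\gamma+\varepsilon w(N)$, using $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ completions.*

*Proof.* In both parts we run through a list of pairs $(F,\Delta)$. For each pair we take the least $a$ with $H_{F,\Delta}(a)\ge\beta$, if there is one, and run the completion. We return the cheapest result.

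Let $T^*$ be optimal. Suppose that all residual loads in $T^*$ are at most $\Delta$. Lemma 2.2 then gives $a\le w(N(T^*)\setminus F)\le\gamma$. The completion for this pair costs at most

$$\gamma+w\big(F\setminus N(T^*)\big)+K\big(\sqrt{\Delta\gamma}+\Delta\big).\tag{7}$$

Part 1. List all sets $F=N(R)$ with $R\subset P$ and $|R|\le1/\eta$. For each of them, let $\Delta$ range over the residual loads of the positives.

To exhibit a good pair, start with $R=\emptyset$. As long as some $x\in T^*$ has residual load above $\eta\gamma$, add it to $R$. Each addition raises $c(R)$ by more than $\eta\gamma$, and $c(R)\le\gamma$ throughout. Hence at most $1/\eta$ points are added. Let $\Delta\le\eta\gamma$ be the largest residual load in $T^*$ at the end. Since $F\subset N(T^*)$, the claim follows from (6) and (7).

Part 2. Put $W=w(N)$, which we may assume positive, and $Q=\lceil6/(\varepsilon\eta)\rceil$. For each coordinate $j$ the sets $\{y\in N:y_j\ge t\}$, $t\in\mathbb R$, form a chain. For $i=0,\dots,Q$, let $Y_{j,i}$ be its largest member of weight at most $iW/Q$. Every member of the chain is contained in some $Y_{j,i}$ that is heavier by at most $W/Q$.

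Call the $(Q+1)^3$ intersections $Y_{1,i_1}\cap Y_{2,i_2}\cap Y_{3,i_3}$ *boxes*. Each set $N(\{x\})$ is then contained in a box that is heavier by at most $3W/Q$. List all unions $F$ of at most $1/\eta$ boxes, always with $\Delta=\eta W$.

To exhibit a good pair, start with $F=\emptyset$. As long as some $x\in T^*$ has residual load above $\eta W$, add its box to $F$. This happens at most $1/\eta$ times. Therefore

$$w\big(F\setminus N(T^*)\big)\le\frac{3W}{\eta Q}\le\frac{\varepsilon W}2.$$

Now apply (7), and (6) with $b=W$. □

We arrive at the main result.

**Theorem 6.3.** *Let a weighted sample of $q$ points have at most three features. Let $\alpha\ge0$ and $0<\varepsilon\le\frac12$. A deterministic algorithm finds a monotone subsample $V$ with $w(V\cap N)\le\alpha$ and*

$$\mathrm{OPT}(\alpha)-w(V\cap P)\le\varepsilon\min\big\{\mathrm{OPT}(\alpha),\ w(P)-\mathrm{OPT}(\alpha)\big\}.\tag{8}$$

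*Its running time is $q^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ times a fixed polynomial in the input size. If the right-hand side of (8) is relaxed to $\varepsilon w(P)$, the first factor can be replaced by $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.*

*Proof.* If $\alpha\ge w(N)$, take $V=S$. Otherwise reflect the sample by $x\mapsto-x$ and exchange the classes. A subsample $V$ is monotone in the original sample exactly when its complement is monotone in the reflected one. The budget constraint says that the complement contains original negatives of weight at least $\beta=w(N)-\alpha$. The original positives in the complement are the missed ones.

Minimizing the missed weight is thus Problem 6.1 for the reflected sample, with $\gamma=w(P)-\mathrm{OPT}(\alpha)$. The two parts of Lemma 6.2 give feasible regions whose losses are at most $\varepsilon\gamma$ and $\varepsilon w(P)$, respectively. The second proves the relaxed statement. For (8), take the better of the first region and the region of Theorem 5.3. □

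## 7 Four features

One more feature changes the picture. Consider a bipartite graph whose two vertex classes are both numbered $1,\dots,m$. Create the following points, all of unit weight:

- a negative $(i,-i,m,m)$ for each left vertex $i$;
- a negative $(m,m,j,-j)$ for each right vertex $j$;
- a positive $(i,-i,j,-j)$ for each edge $ij$.

Each positive lies below exactly the two negatives that represent its endpoints. This is, in our notation, the encoding by crossing rectangles of Kumar, Sintos and Suri [4].

For the complete bipartite graph all loads equal $2$, and $H(\alpha)\ge\alpha m/2$ for $\alpha\le2m$. A region with $v$ negatives has at most $v^2/4$ positives. Reaching $H(\alpha)$ therefore requires $v\ge\sqrt{2\alpha m}$. Since $m$ is arbitrary, no bound in terms of $\alpha$ and $\Delta$ can replace Theorem 4.2.

The *densest subgraph problem* asks for $t$ vertices of a graph that span the largest number of edges. Manurangsi [5] proved that there is a constant $d_0$ with the following property. Under the Exponential Time Hypothesis, no polynomial algorithm approximates this problem on graphs with $m$ vertices within the factor $m^{1/(\log\log m)^{d_0}}$.

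**Theorem 7.1.** *Assume the Exponential Time Hypothesis. Let $k\ge4$ and $\lambda=q^{1/(\log\log q)^{d_0+1}}$. Even for unit weights, no polynomial algorithm always finds a monotone subsample with at most $\lambda\alpha$ negatives and at least $\mathrm{OPT}(\alpha)/\lambda$ positives.*

*Proof.* Let a graph on $m$ vertices and $t\ge2$ be given, and let $D$ be the optimal number of edges. Use the encoding above, with the two edges $ij$ and $ji$ for each edge of the graph. Then $2m\le q\le m^3$, and $\mathrm{OPT}(2t)\ge2D$.

For $\alpha=2t$, the supposed algorithm yields at most $2\lambda t$ vertices of the graph that span at least $D/\lambda$ edges. If there are fewer than $t$, add arbitrary ones. If there are more, repeatedly delete a vertex of least degree until $t$ remain. Such a deletion never decreases the fraction of vertex pairs that are edges. Hence at least a fraction $t(t-1)/(2\lambda t)^2\ge1/(8\lambda^2)$ of the edges survives.

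We have approximated $D$ within the factor $8\lambda^3$. For large $m$ this is less than $m^{1/(\log\log m)^{d_0}}$, a contradiction. □

## 8 Discussion: relationship to knapsack and exposure problems

In the *partially ordered knapsack problem* every item has a profit and a size, and an item may be packed only together with all its predecessors. The problem is strongly NP-hard in general [14]. Fully polynomial approximation schemes are known for trees [14] and for orders of dimension two [3]. There is also an approximation scheme for the quadratic knapsack problem on planar graphs [15], which corresponds to the special three-dimensional orders of Theorem 3.1. General three-dimensional orders can be dense and arbitrarily deep. Theorem 6.3 covers all of them.

**Corollary 8.1.** *The partially ordered knapsack problem with nonnegative profits and sizes has a deterministic polynomial time approximation scheme if the order is given as an intersection of three linear orders.*

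*Proof.* Use the negated positions of an item in the three orders as its features. At this point place a positive weighted by its profit and a negative weighted by its size, omitting points of weight zero. A set $T$ of positives then corresponds to a packing of size $c(T)$ and profit at least $w(T)$, namely its items with all their predecessors. Every packing yields such a set with the same profit and no larger cost. □

The *maximum exposure problem* [4] asks to delete a given number of regions in the plane so that as many given points as possible lie in no remaining region. An approximation scheme for translates of one rectangle is given in [4]. Our method applies to *pseudo-disks*, that is, Jordan regions whose boundaries cross pairwise at most twice. Disks and axis-parallel squares of arbitrary sizes are examples.

**Theorem 8.2.** *Let weighted points and weighted pseudo-disks in general position be given by their incidences. Let $P$ be one of the two families and $N$ the other. Let $N(T)$ consist of the members of $N$ incident with some member of $T$. For fixed $\varepsilon$, the following can be approximated in expected polynomial time, with the constraint kept exactly:*

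- *the maximum of $w(T)$ subject to $c(T)\le\alpha$, within the factor $1-\varepsilon$;*
- *the minimum of $c(T)$ subject to $w(T)\ge\beta$, within the factor $1+\varepsilon$.*

*Proof.* Theorem 5.3 and the first part of Lemma 6.2 use the geometry only through Lemma 3.5 and the bound on the VC dimension. We derive both from two published results.

- By Raman and Ray [16], every subfamily of $P$ or of $N$ carries a *planar support*. This is a planar graph in which the members incident with any given element of the other family form a connected set.
- By Lee [17], an intersection graph of connected subgraphs of a planar graph has a small separator. If it has $M$ edges, its vertices can be partitioned into $A,X,B$ with no edge between $A$ and $B$, with $|X|=O(\sqrt M)$, and with at most $2/3$ of the vertices in each of $A,B$. The partition can be found in expected polynomial time.

Five shattered elements would have the complete graph on five vertices as their only support. Hence the VC dimension is at most $4$.

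For the splitting, form $m$ copies of weight $u$ as in Step 1 of Lemma 3.5. Each $x\in T$ is incident with at most $\ell=2n$ of them. Join two copies if some $x\in T$ is incident with both, and call $x$ a witness of this edge. The planar support on $T$ shows that Lee's theorem applies to this graph.

We count its edges by the sampling argument of Clarkson and Shor [18]. Keep each copy independently with probability $1/\ell$. For a given edge and witness, the two endpoints are the only kept copies incident with the witness with probability at least $\ell^{-2}(1-1/\ell)^{\ell-2}\ge1/(e\ell^2)$. In that event they are adjacent in every support on the kept copies. A planar such support exists, since repeated copies of one element can be attached as leaves. Its expected number of edges is at most $3m/\ell$. Thus $M\le3e\ell m$.

Since $u\ell=2\Delta$ and $um\le2C$, we obtain a partition with $u|X|=O(\sqrt{\Delta C})$. The copies incident with one positive form a clique, so they lie in $A\cup X$ or in $B\cup X$. Divide $T$ into $T'$ and $T''$ accordingly. Then $c(T')\le u(|A|+|X|)$ and $c(T'')\le u(|B|+|X|)$, and (1) and (2) follow from (3). □

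## 9 Discussion: open problems

1. **Exact training with three features.** Can Problem 2.1 with unit weights and $k=3$ be solved in polynomial time? By the embedding of Example 4.3, a positive answer would also solve the densest subgraph problem on planar graphs, a question that goes back to [19]. The same holds for a scheme whose running time is polynomial in $1/\varepsilon$.

2. **Dependence on the accuracy.** Can the relative guarantee (8) be reached in time $f(\varepsilon)$ times a fixed polynomial? We have shown this only for the additive guarantee.

3. **Practical use.** Our constants make the full enumeration impractical. A single completion, however, needs only one training of the combiner and a sequence of splittings. How many prepaid sets are needed on real data is an experimental question.

4. **More features.** For fixed $k\ge4$, which approximation factor is attainable? Under which natural conditions on the sample does Lemma 3.5 remain true?

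## References

[1] C. Scott and R. Nowak. A Neyman-Pearson approach to statistical learning. *IEEE Transactions on Information Theory*, 51(11):3806–3819, 2005.

[2] S. Grosman. Trainable monotone combiner. Manuscript, May 2020.

[3] S. G. Kolliopoulos and G. Steiner. Partially ordered knapsack and applications to scheduling. *Discrete Applied Mathematics*, 155(8):889–897, 2007.

[4] N. Kumar, S. Sintos, and S. Suri. The maximum exposure problem. In *APPROX/RANDOM*, 2019.

[5] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *ACM Symposium on Theory of Computing*, 2017.

[6] J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23(2):283–298, 1975.

[7] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1):30–55, 1989.

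[8] W. Schnyder. Planar graphs and poset dimension. *Order*, 5:323–343, 1989.

[9] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36(2):177–189, 1979.

[10] P. Afshani and K. Tsakalidis. Optimal deterministic shallow cuttings for 3-d dominance ranges. *Algorithmica*, 80:3192–3206, 2018.

[11] T. M. Chan, P. Cheng, and D. W. Zheng. An optimal algorithm for higher-order Voronoi diagrams in the plane: the usefulness of nondeterminism. In *ACM-SIAM Symposium on Discrete Algorithms*, 2024.

[12] S. Sahni. Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM*, 22(1):115–124, 1975.

[13] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[14] D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8(1):1–14, 1983.

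[15] U. Pferschy and J. Schauer. Approximation of the quadratic knapsack problem. *INFORMS Journal on Computing*, 28(2):308–318, 2016.

[16] R. Raman and S. Ray. Constructing planar support for non-piercing regions. *Discrete & Computational Geometry*, 64:1098–1122, 2020.

[17] J. R. Lee. Separators in region intersection graphs. In *Innovations in Theoretical Computer Science*, 2017.

[18] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[19] D. G. Corneil and Y. Perl. Clustering and domination in perfect graphs. *Discrete Applied Mathematics*, 9(1):27–39, 1984.
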